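# Tuning-Free Shrinkage Improves Affine Equivariant Estimators of Mean and Covariance Matrix Under Compound-Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust estimators of mean and covariance are often shrunk towards a prior target. We ask whether the data can set the amount of shrinkage so that it never hurts, however wrong the target is. We show that they can, for every affine equivariant estimator, given $N\ge K+2$ compound-Gaussian samples in dimension $K\ge3$ with arbitrary unknown textures. One explicit rule never increases the Mahalanobis risk of the mean. It strictly decreases a finite risk whenever the estimated mean has positive probability of avoiding the affine hulls of all sets of $\min(K,5)$ samples, as the Cauchy maximum likelihood estimator does almost surely. A second rule strictly decreases the Stein risk, if finite, of the covariance matrix normalized to unit determinant. The inequalities hold at each sample size, and also conditionally on the affine configuration of the data. Suppose further that $K/N$ has a limit in $(0,1)$ and that the textures are i.i.d. with integrable inverse. For the Cauchy estimator, the rule for the mean then recovers a positive fraction of the gain of oracle linear shrinkage, and the whole gain for Gaussian samples.**

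***Index Terms*—Affine equivariance, compound-Gaussian distribution, robust estimation, shrinkage, Stein effect.**

## I. Introduction

Heavy-tailed data in signal processing are commonly modeled as compound-Gaussian: each sample is a Gaussian vector with its own unknown scale, called its texture [5]. The standard robust estimators for such data are affine equivariant. They include the Student's $t$ and Cauchy maximum likelihood estimators (MLEs) [3], S-estimators, and the minimum covariance determinant estimator [4].

Sun, Babu and Palomar [1] regularized the Cauchy MLE by shrinking the mean and the covariance matrix towards a target $(t,T)$. They gave conditions for existence and uniqueness, and convergent algorithms. In their simulations even a poor target did no harm, provided that the tuning parameters were well chosen. Those parameters were selected using the true estimation error, which a user does not have. This leaves a basic question. Can shrinkage chosen from the data alone be guaranteed to beat the robust estimator, for every target and without knowledge of the tails?

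For Gaussian samples and the sample moments, the answer is classical [9]–[12]. Brown [13] proved inadmissibility for general location families, with an improvement that depends on the distribution. Improvements valid over a whole elliptical class are known when the entire data array is elliptical, so that all samples share one scale [14]–[17]. For robust estimators, existing tuning rules rest on asymptotics or on approximations of an oracle [6]–[8]. We know of no finite-sample result in which one rule improves a robust estimator for all texture distributions and all covariance matrices.

Two difficulties arise. A robust estimator usually has no closed form, and its error depends on $N$ unknown textures. We handle the first by conditioning on the affine configuration of the sample, which reduces any equivariant estimator to one fixed vector and one fixed matrix. We handle the second with a geometric statistic that bounds the conditional noise level from below for all textures at once. The results are as follows.

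- A James–Stein rule driven by this statistic never increases the risk of the mean (Theorem 3). The improvement is strict for the Cauchy MLE (Proposition 4).
- For concave shrinkage maps of the covariance matrix, the risk is controlled by a single Wishart calculation (Theorem 5). This yields an explicit improvement factor for every equivariant estimator (Corollary 6).
- When $K$ grows in proportion to $N$ and the textures are i.i.d. with integrable inverse, the gain for the Cauchy estimate of the mean has the order of the oracle gain (Theorem 9).

Our rules post-process an unregularized estimate, so they require $N\ge K+2$. We make no claim about the penalized estimator of [1] itself.

Section II gives the model and the conditioning argument. Section III states the dominance results and their limits. Section IV gives the algorithm, Section V quantifies the gain, and Section VI concludes. The longer proofs are in the Appendix.

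*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. $\mathbb S^K_{++}$ is the set of positive definite $K\times K$ matrices, and $\preceq$ is the Loewner order. $W_K(\nu,R)$ is the Wishart law, and $x_+=\max(x,0)$. Throughout, $n=N-K\ge2$.

## II. Equivariant Estimation of Mean and Covariance Matrix

### A. Model and Loss

We observe
$$x_i=\mu_0+\sqrt{\tau_i}\,R_0^{1/2}z_i,\qquad i=1,\dots,N, \tag{1}$$
where the $z_i$ are independent $\mathcal N(0,I_K)$ vectors and $\det R_0=1$. The textures $\tau_i>0$ are deterministic, or random with any joint law independent of the $z_i$. The model covers i.i.d. Student's $t$, K-distributed and elliptical stable samples, as well as outliers of arbitrarily large scale. When moments do not exist, "mean" and "covariance" refer to $\mu_0$ and $R_0$.

The losses are
$$L_1(\mu)=(\mu-\mu_0)^TR_0^{-1}(\mu-\mu_0),\qquad L_2(R)=\frac{\operatorname{Tr}(R_0^{-1}R)}{(\det R)^{1/K}}-K .$$
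For $\det R=1$, their sum is twice the Kullback–Leibler divergence $D_{KL}(\mathcal N(\mu,R)\,\|\,\mathcal N(\mu_0,R_0))$. The simulations in [1] use instead the symmetrized divergence with trace normalization. Put
$$v=\Big(\sum_i\tau_i^{-1}\Big)^{-1},\qquad p_i=v/\tau_i .$$
An oracle who knows the textures can use the weighted mean $\sum_ip_ix_i$, whose risk is $Kv$.

### B. Affine Equivariant Estimators

A measurable estimator $(\hat\mu,\hat R)\in\mathbb R^K\times\mathbb S_{++}^K$ is *affine equivariant* if every invertible map $x_i\mapsto Bx_i+b$ sends $\hat\mu$ to $B\hat\mu+b$, and $\hat R$ to a positive multiple of $B\hat RB^T$. It need only be defined on an affinely invariant set of samples of full measure.

Our main example is the Cauchy MLE. With $\bar x_i=[x_i;1]$, it is defined by
$$\hat\Sigma=\begin{bmatrix}\hat R+\hat\mu\hat\mu^T&\hat\mu\\ \hat\mu^T&1\end{bmatrix},\qquad \hat\Sigma=\frac{K+1}{N}\sum_{i=1}^N\frac{\bar x_i\bar x_i^T}{\bar x_i^T\hat\Sigma^{-1}\bar x_i}. \tag{2}$$
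This is Tyler's equation [2] in dimension $K+1$. Its solution exists and is unique for samples in general position [3].

### C. Conditioning on the Configuration

Let $X$ be the $N\times K$ data matrix. The *configuration* $\mathcal V$ is the subspace of $\mathbb R^N$ spanned by the all-ones vector and the columns of $X$. It is unchanged by invertible affine maps of the samples. We write $E_{\mathcal V}$ for expectation given $\mathcal V$ and the textures. Conditioning on a configuration goes back to Fisher and Pitman [18].

*Lemma 1:* Fix the textures and an affine equivariant estimator. There are $z\in\mathbb R^K$ and $A\in\mathbb R^{K\times K}$ such that $z,A,\mathcal V$ are independent, $z\sim\mathcal N(0,I)$, and $A$ has density proportional to
$$|\det A|^{n-1}\exp\{-\tfrac12\operatorname{Tr}(A^TA)\}.$$
There are also $h_1,\dots,h_N,\kappa\in\mathbb R^K$ and $\Gamma\in\mathbb S^K_{++}$, depending only on $\mathcal V$ and the textures, such that
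$$\sum_ip_ih_i=0,\qquad\sum_ip_ih_ih_i^T=I,\qquad x_i=\mu_0+(vR_0)^{1/2}(z+A^Th_i), \tag{3}$$
and, after a rescaling of $\hat R$,
$$\hat\mu=\mu_0+(vR_0)^{1/2}(z+A^T\kappa),\qquad \hat R=vR_0^{1/2}A^T\Gamma^{-1}AR_0^{1/2}. \tag{4}$$

*Proof:* Let $Z$ have rows $z_i^T$, and let $\pi$ be the unit vector $(\sqrt{p_i})_i$. Set $z=Z^T\pi$ and $Z_0=Z-\pi z^T$. The columns of $Z_0$ are independent standard Gaussian vectors in $\pi^\perp$, independent of $z$. Their span is $\pi^\perp\cap\operatorname{diag}(\pi)\mathcal V$, which determines $\mathcal V$. Choose an orthonormal basis $H$ of this span as a measurable function of $\mathcal V$, and write $Z_0=HA$.

By the polar decomposition of a Gaussian matrix [19], $A=OS^{1/2}$, where $O$ is Haar orthogonal, $S\sim W_K(N-1,I)$, and $O,S,\mathcal V$ are independent. This gives the density of $A$.

Let $h_i^T$ be row $i$ of $H$ divided by $\pi_i$. Then (3) holds. Let $(\kappa,\Gamma^{-1})$ be the estimator evaluated at $h_1,\dots,h_N$. Equivariance gives (4). ∎

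In particular,
$$E_{\mathcal V}L_1(\hat\mu)=v\{K+(N-1)\|\kappa\|^2\}. \tag{5}$$
The quantities $\kappa$ and $\Gamma$ are not observable, because they depend on the textures.

## III. Shrinkage Estimator of Mean and Covariance Matrix

### A. Shrinkage of the Mean

Let $y_i=\hat R^{-1/2}(x_i-\hat\mu)$ and $j=\min(K,5)$. Let $U$ be the $K\times N$ matrix with columns $y_i/\|y_i\|$. Define
$$d=\min_{|I|=j}\operatorname{dist}\big(0,\operatorname{aff}\{y_i:i\in I\}\big),\qquad \varepsilon=\max_{Ub=0,\ b\ne0}\frac{\|b\|_\infty}{\|b\|_1},$$
$$\Lambda=\min\Big\{\sum_i|q_i|\,\|y_i\|:\ \sum_iq_i=1,\ \sum_iq_iy_i=0\Big\},$$
and
$$D=\max\big\{d^2,\ (1-5\varepsilon\|U\|^2)_+^2\,\Lambda^2\big\}. \tag{6}$$
Set $D=0$ if some $y_i=0$. The first term makes $D$ positive whenever $\hat\mu$ is in general position. The second gives $D$ the right size in high dimension.

The next result bounds an unobservable noise level by the observable $D$, whatever the textures are.

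*Proposition 2:* Scale $\hat R$ as in (4). Let $\gamma_1\ge\dots\ge\gamma_K$ be the eigenvalues of $\Gamma$, and let $G=\gamma_j+\dots+\gamma_K$. Then
$$D\le(1+\|\kappa\|^2)\,G. \tag{7}$$

*Proof:* See Appendix A. ∎

For a fixed target $t\in\mathbb R^K$, let $Q=(\hat\mu-t)^T\hat R^{-1}(\hat\mu-t)$ and
$$\tilde\mu=(1-\phi)\hat\mu+\phi\,t,\qquad
\phi=\begin{cases}\min\Big\{1,\dfrac{D}{(n+2)Q}\Big\},&K\ge5,\\[3mm] \dfrac{D}{D+(n+2)Q},&K=3,4.\end{cases} \tag{8}$$
Here $\phi=0$ if $D=0$. The weight $\phi$ does not depend on the scale of $\hat R$.

*Theorem 3:* Assume model (1) with $K\ge3$ and $N\ge K+2$. For every affine equivariant estimator, every $t,\mu_0,R_0$ and all textures, almost surely
$$E_{\mathcal V}L_1(\tilde\mu)\le E_{\mathcal V}L_1(\hat\mu)-\min(K,2K-5)\;v\,E_{\mathcal V}\phi . \tag{9}$$
Consequently $EL_1(\tilde\mu)\le EL_1(\hat\mu)$. This last inequality is strict if $EL_1(\hat\mu)<\infty$ and $P(D>0)>0$.

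*Proof:* See Appendix B. ∎

For $K\ge5$, the saving is thus at least the oracle risk $Kv$ times the expected weight on the target. Whether $P(D>0)>0$ does not depend on the parameters, since (1) always has a positive density.

*Proposition 4:* For the Cauchy MLE with $N\ge K+2$, $D>0$ almost surely.

*Proof:* It suffices to show that the set $\mathcal B$ of samples with $\hat\mu\in\operatorname{aff}\{x_1,\dots,x_K\}$ is null. An invertible $(K+1)\times(K+1)$ matrix $M$ acts projectively on almost all samples, by sending $\bar x_i$ to a multiple of $M\bar x_i$. This action preserves null sets. By (2), it sends $\hat\Sigma$ to a multiple of $M\hat\Sigma M^T$.

Since $[\hat\mu;1]=\hat\Sigma e_{K+1}$, the transformed sample lies in $\mathcal B$ exactly when
$$\hat\Sigma M^Te_{K+1}\in\operatorname{span}\{\bar x_1,\dots,\bar x_K\}.$$
For each sample in general position, this holds for a null set of $M$. By Fubini's theorem, the preimage of $\mathcal B$ under almost every $M$ is null. Hence $\mathcal B$ is null. ∎

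### B. Shrinkage of the Covariance Matrix

Call $\Phi:\mathbb S^K_{++}\to\mathbb S^K_{++}$ a *concave shrinkage map* if it is homogeneous of degree one, concave in the Loewner order, and satisfies $\det\Phi(C)\ge\det C$. Put
$$\nu=N-1-\frac2K,\qquad \rho(\Phi)=\sup_{R\in\mathbb S^K_{++}}\frac{E\operatorname{Tr}\{R^{-1}\Phi(W)\}}{K\nu},\quad W\sim W_K(\nu,R).$$

*Theorem 5:* Assume model (1) with $K\ge2$ and $N\ge K+2$, and let $\Phi$ be a concave shrinkage map. For every affine equivariant estimator, every $\mu_0,R_0$ and all textures, almost surely
$$E_{\mathcal V}L_2(\Phi(\hat R))+K\le\rho(\Phi)\,\{E_{\mathcal V}L_2(\hat R)+K\}, \tag{10}$$
and $E_{\mathcal V}L_2(\hat R)$ is finite.

*Proof:* Use (4) and drop the factor $v$. Let $S=A^TA$ and $\bar g=\operatorname{Tr}(\Gamma^{-1})/K$. Given $S$, the orthogonal factor of $A$ is Haar distributed. Hence $\hat R$ has conditional mean $\bar gR_0^{1/2}SR_0^{1/2}$, while $\det\hat R=\det S/\det\Gamma$ is fixed. The determinant condition and Jensen's inequality give
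$$E_{\mathcal V}L_2(\Phi(\hat R))+K\le\bar g(\det\Gamma)^{1/K}\,E\Big[(\det S)^{-1/K}\operatorname{Tr}\{R_0^{-1}\Phi(R_0^{1/2}SR_0^{1/2})\}\Big],$$
with equality when $\Phi$ is the identity. The weight $(\det S)^{-1/K}$ turns the $W_K(N-1,I)$ density into a finite multiple of the $W_K(\nu,I)$ density, since $\nu>K-1$. Dividing by the same expression for the identity gives (10). ∎

We apply this to two classical maps. The first is of Haff's type [11], and adds the same target term as the fixed-point equation of [1]. For $T\in\mathbb S^K_{++}$, let
$$\Phi_1(C)=(1+\alpha)^{-1/K}\Big(C+\frac{\alpha\,T}{\operatorname{Tr}(C^{-1}T)}\Big),\qquad\alpha=\frac K{\nu-K+1}.$$

The second follows James and Stein [10] and Takemura [12]. Let $\nu_l=\nu+K+1-2l$ for $l=1,\dots,K$, and let $\nu_*$ be their geometric mean. With the lower Cholesky factorization $C=LL^T$, set $\Psi(C)=L\operatorname{diag}(\nu_*/\nu_l)L^T$. Define $\Phi_2(C)$ as the average of
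$$B\,\Psi(B^{-1}CB^{-T})B^T,\qquad B=T^{1/2}O,$$
over any fixed distribution of orthogonal matrices $O$. Haar measure gives a rule that is rotationally symmetric about $T$. A finite set of matrices gives a rule in closed form.

*Corollary 6:* For $K\ge2$, $N\ge K+2$ and every $T\in\mathbb S^K_{++}$, the maps $\Phi_1$ and $\Phi_2$ satisfy (10), with
$$\rho(\Phi_1)\le\frac{\{(\nu+1)^{K-1}(\nu-K+1)\}^{1/K}}{\nu}<1,\qquad\rho(\Phi_2)=\frac{\nu_*}{\nu}<1 .$$

*Proof:* By Cauchy–Schwarz,
$$1/\operatorname{Tr}(C^{-1}T)=\min\{\operatorname{Tr}(M^TCM):\operatorname{Tr}(M^TT^{1/2})=1\}.$$
Hence $\Phi_1$ is concave. Its determinant condition follows from $\det(I+M)\ge1+\operatorname{Tr}M$ for $M\succeq0$.

Let $W\sim W_K(\nu,I)$ and $T'=R^{-1/2}TR^{-1/2}$. Convexity of $1/x$, applied in an eigenbasis of $T'$, gives
$$E\frac{\operatorname{Tr}T'}{\operatorname{Tr}(W^{-1}T')}\le E\frac1{(W^{-1})_{11}}=\nu-K+1.$$
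Therefore $\rho(\Phi_1)\le(1+1/\nu)(1+\alpha)^{-1/K}$, which is the stated bound.

For $\Psi$, let $L_i$ be column $i$ of $L$, and let $C_{[l]}=\sum_{i>l}L_iL_i^T$. The value $x^TC_{[l]}x$ is the minimum of $x^TCx$ over the first $l$ coordinates of $x$, so $C_{[l]}$ is concave in $C$. Since $\nu_*/\nu_l$ increases with $l$, the map $\Psi$ is a positive combination of $C,C_{[1]},\dots,C_{[K-1]}$. It is therefore concave, and it preserves determinants. Bartlett's decomposition [19] gives, for every $R$ and $W\sim W_K(\nu,R)$,
$$E\operatorname{Tr}\{R^{-1}\Psi(W)\}=\sum_l(\nu_*/\nu_l)\,\nu_l=K\nu_*.$$
Conjugation by $B$ and averaging preserve concavity and this value. They preserve the determinant inequality because $\det^{1/K}$ is concave.

Both bounds are below one by the arithmetic–geometric mean inequality. ∎

*Corollary 7:* Assume model (1) with $K\ge3$ and $N\ge K+2$, and let $\tilde R=\Phi_1(\hat R)$ or $\Phi_2(\hat R)$. For every affine equivariant estimator and every target $(t,T)$,
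$$E\{L_1(\tilde\mu)+L_2(\tilde R)\}<E\{L_1(\hat\mu)+L_2(\hat R)\}$$
whenever the right side is finite.

*Proof:* Add (9) and (10), and take expectations. ∎

### C. Limits of the Results

The next proposition explains the conditions on the dimension, on $D$, and on the model.

*Proposition 8:*

(i) If $K\le2$, no estimator dominates the sample mean under $L_1$ for Gaussian samples.

(ii) The equivariant estimator $\hat\mu=x_1$ has $D=0$. No estimator dominates it under $L_1$ over all deterministic textures.

(iii) If $K\ge2$ and $N\ge K(K+3)/2$, Corollary 7 fails for the class of all elliptical laws, whatever replaces $(\tilde\mu,\tilde R)$.

*Proof:* Part (i) is Stein's admissibility theorem [9], applied for each fixed covariance matrix.

For (ii), suppose that $\delta$ dominates $x_1$. Take $R_0=I$ and $\tau_i=1$ for $i\ge2$. Then $E\|\delta-x_1\|^2\le4K\tau_1$. Average over $\mu_0\sim\mathcal N(0,I)$ and let $\tau_1\to0$. The marginal density of the sample converges to a positive Gaussian density, so Fatou's lemma gives $\delta=x_1$ almost everywhere.

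For (iii), draw the samples from the affine image of the uniform law on a sphere. Polynomials of degree at most two, restricted to the sphere, form a space of dimension $K(K+3)/2$. Hence the true ellipsoid is almost surely the only quadric through the sample. Use its center and shape when there is such a unique ellipsoid, and the sample moments otherwise. This estimator is equivariant and has zero risk under that law. ∎

## IV. Algorithm

**Algorithm 1: Tuning-free shrinkage**

1) Compute any affine equivariant $(\hat\mu,\hat R)$ and the residuals $y_i$.

2) Compute $D$ from (6).

3) Return $\tilde\mu$ from (8), together with $\Phi_1(\hat R)$ or $\Phi_2(\hat R)$.

The distance $d$ requires $\binom Nj$ least-squares problems in at most five variables. The value $\Lambda$ is one linear program. The constant $\varepsilon$ requires $N$ linear programs, because
$$1/\varepsilon=\min_i\min\{\|b\|_1:Ub=0,\ b_i=1\}.$$
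Step 2 therefore has polynomial cost. The proof of (9) uses only (7) and the invariance of $D$, so (9) also holds if either term of (6) is dropped.

## V. Size of the Improvement

For the covariance matrix, Corollary 6 is already quantitative. At $K=100$ and $N=120$, a setting simulated in [1], we have $\rho(\Phi_2)\approx0.854$. Every affine equivariant estimator then has its $L_2$ risk reduced by more than 14%, for every target and all textures.

For the mean, let $\Delta^2=L_1(t)$ be the error of the target. An oracle who knows the textures and $\Delta$ can shrink $\sum_ip_ix_i$ linearly towards $t$. Its best risk is
$$Kv\Big(1-\frac{Kv}{Kv+\Delta^2}\Big).$$

*Theorem 9:* Let $K/N\to\lambda\in(0,1)$. Let the textures be i.i.d. from a fixed law with $E\tau^{-1}<\infty$ and essential infimum $\tau_{\min}\ge0$. Let $(\hat\mu,\hat R)$ be the Cauchy MLE. There is a constant $\beta\in(0,1]$, depending only on $\lambda$ and the texture law, such that $\beta\ge\tau_{\min}E\tau^{-1}$ and
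$$\frac{E_{\mathcal V}L_1(\hat\mu)}{Kv}=1+o_P(1),\qquad
\frac{E_{\mathcal V}L_1(\tilde\mu)}{Kv}\le1-\beta\,\frac{Kv}{Kv+\Delta^2}+o_P(1). \tag{11}$$
The remainders do not depend on $\mu_0$, $R_0$ or $t$. For Gaussian samples, $\beta=1$.

*Proof:* See Appendix C. ∎

The moment condition holds for every Student's $t$ law, including the Cauchy law. We do not claim that $\beta$ is optimal for non-Gaussian textures.

## VI. Conclusion

Under compound-Gaussian sampling with $K\ge3$ and $N\ge K+2$, every affine equivariant estimator of mean and covariance with finite Kullback–Leibler risk is strictly improved by explicit shrinkage towards an arbitrary target. No tuning and no knowledge of the tails are needed. Two questions remain open. One is whether the full oracle gain for the mean is compatible with finite-sample dominance under heavy tails. The other is what can be guaranteed when $N\le K+1$, where the Cauchy MLE is not uniquely defined.

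## Appendix

### A. Proof for Proposition 2

Up to a common orthogonal map, $y_i=\Gamma^{1/2}(h_i-\kappa)$. By (3), under the weights $p_i$ these points have covariance $\Gamma$ and second moment $\Gamma^{1/2}(I+\kappa\kappa^T)\Gamma^{1/2}$. Work in an eigenbasis of $\Gamma$.

*The first term.* We use Cauchy–Binet identities familiar from volume sampling [20]. Let $e_l(M)$ be the sum of the principal $l\times l$ minors of $M$. For $|I|=j$, put $p^I=\prod_{i\in I}p_i$. Let $V_I$ be the Gram determinant of the $j-1$ edges from one vertex of the simplex $\{y_i:i\in I\}$. Let $d_I$ be the distance from the origin to its affine hull. Then
$$e_j\Big(\sum_ip_iy_iy_i^T\Big)=\sum_Ip^Id_I^2V_I,\qquad e_{j-1}(\Gamma)=\sum_Ip^IV_I .$$
The first identity holds because $d_I^2V_I$ is the Gram determinant of $\{y_i:i\in I\}$. For the second, apply Cauchy–Binet to the vectors formed by $j-1$ coordinates of $y_i$ followed by a one, and sum over the choices of coordinates.

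Each principal minor of the second moment is at most $1+\|\kappa\|^2$ times the corresponding minor of $\Gamma$. Also $e_j(\Gamma)\le G\,e_{j-1}(\Gamma)$, because the largest index in a $j$-element set is at least $j$. Hence
$$d^2e_{j-1}(\Gamma)\le(1+\|\kappa\|^2)\,G\,e_{j-1}(\Gamma).$$

*The second term.* If $K\le4$, some nonzero kernel vector of $U$ has at most five nonzero entries. Then $\varepsilon\ge1/5$, and the term vanishes since $\|U\|\ge1$.

Let $K\ge5$. The argument follows Elfving's method in optimal design [21]. Let $F$ be the span of $\sum_ip_iy_i$ and the first four eigenvectors of $\Gamma$. Let $\theta_i\in[0,1]$ be the squared norm of the projection of $y_i/\|y_i\|$ onto $F$. Then
$$\sum_i\theta_i\le5\|U\|^2,\qquad\sum_ip_i\|y_i\|^2(1-\theta_i)\le G.$$
Put $q_i=p_i(1+\kappa^Th_i)$. By (3),
$$\sum_iq_i=1,\qquad\sum_iq_iy_i=0,\qquad\sum_iq_i^2/p_i=1+\|\kappa\|^2.$$
The vector $b_i=q_i\|y_i\|$ therefore satisfies $Ub=0$ and $\|b\|_1\ge\Lambda$. By Cauchy–Schwarz,
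$$(1-5\varepsilon\|U\|^2)\|b\|_1\le\sum_i|b_i|(1-\theta_i)\le\{(1+\|\kappa\|^2)G\}^{1/2}.\qquad∎$$

### B. Proof for Theorem 3

Apply the map $x\mapsto(vR_0)^{-1/2}(x-t)$, which leaves $\phi$ unchanged. We may then take $t=0$ and $vR_0=I$, and measure the loss in units of $v$.

Condition on $\mathcal V$. Then $\kappa$, $\Gamma$ and $a=D/(n+2)$ are constants, and we may assume $a>0$. Define
$$w=A^{-T}(\mu_0+z),\qquad\xi=A^{-T}\hat\mu=w+\kappa,\qquad s=\kappa^T\xi .$$
Then $Q=\xi^T\Gamma\xi$. The vector $w$ is spherically distributed, because $OA$ has the law of $A$ for every orthogonal $O$.

Let $\partial=\xi^T\nabla_\xi$. Almost everywhere, $\partial\phi=-2J\phi$, where $J=1_{\{Q>a\}}$ for $K\ge5$ and $J=1-\phi$ for $K=3,4$.

The first lemma is an integration by parts in the manner of Stein [22] and Haff [11].

*Lemma 10:* The risk difference $\mathcal R=E\|\tilde\mu-\mu_0\|^2-E\|\hat\mu-\mu_0\|^2$ equals
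$$E\Big\{\phi^2\big[(n-2+4J)\|\xi\|^2+(K+1-4J)s\big]-2\phi\big[(K-2J)(1+\|\kappa\|^2)+(n-1+2J)s\big]\Big\}. \tag{12}$$

*Proof:* Take $(\hat\mu,A)$ as coordinates, so that $z=\hat\mu-\mu_0-A^T\kappa$. The gradient of the log-density is $-z$ in $\hat\mu$, and $(n-1)A^{-T}-A+\kappa z^T$ in $A$.

For a scalar function $f(\xi)$, the vector field $f\hat\mu$ in the variable $\hat\mu$ has divergence $Kf+\partial f$. Hence
$$E[f\,z^T\hat\mu]=E[Kf+\partial f]. \tag{13}$$
For a vector function $u(\xi)$, consider the field $u\hat\mu^T$ in the variable $A$. The derivative of $\xi$ with respect to $A_{il}$ is $-\xi_iA^{-T}e_l$, so this field has divergence $-\xi^T\partial u$. Integrating by parts, and using (13) with $f=\kappa^Tu$, gives
$$E[(A^Tu)^T\hat\mu]=E\big[(n-1)\xi^Tu-\xi^T\partial u+(K+\partial)(\kappa^Tu)\big]. \tag{14}$$

We use (13) with $f=\phi$, and (14) with $u=\phi\kappa$ and with $u=\phi^2\xi$. These functions are locally Lipschitz. Since $\phi\le\min(1,a/Q)$, they are bounded, as are the integrands on the right. To justify (14) near singular $A$, multiply the field by a smooth cutoff $\chi(M^{-1}\log|\det A|)$. The derivative of $\log|\det A|$ along the field is the bounded quantity $\xi^Tu$, so the extra term vanishes as $M\to\infty$.

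Substitution into
$$\mathcal R=E[\phi^2\|\hat\mu\|^2-2\phi\,(z+A^T\kappa)^T\hat\mu]$$
gives (12). ∎

We estimate (12) separately on each sphere $\|w\|=\text{const}$.

*Lemma 11:* Let $w$ be uniform on a sphere centered at the origin. Put $c=\|w\|^2-\|\kappa\|^2$, and let $f\ge0$ be bounded.

(a) If $f$ is nonincreasing, then $E[sf(Q)]\le\|\kappa\|^2Ef(Q)$.

(b) If $x\mapsto xf(x)$ is nondecreasing, then $E[sf(Q)]\ge0$.

(c) If $K\ge5$ and $c>0$, then $c\,G\,EQ^{-2}\le(K-4)\,EQ^{-1}$.

*Proof:* Take $\Gamma$ diagonal.

(a) Of two points that differ only in the sign of $w_l$, the one with $\kappa_lw_l\ge0$ has the larger $Q$. Thus $E[\kappa_lw_lf(Q)]\le0$. Now use $s=\|\kappa\|^2+\sum_l\kappa_lw_l$.

(b) If $c\le0$, then $s\ge0$ everywhere on the sphere. If $c>0$, write $\xi=r\omega$ with $\|\omega\|=1$. Then
$$r=m+\sqrt{m^2+c},\qquad m=\kappa^T\omega,$$
and the surface measure is proportional to $r^{K-1}(m^2+c)^{-1/2}d\omega$. With $q=\omega^T\Gamma\omega$, the expectation is a positive multiple of
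$$\int m\,r^Kf(r^2q)\,(m^2+c)^{-1/2}\,d\omega .$$
Pair $\omega$ with $-\omega$. The direction with $m\ge0$ has the larger $r$, and $r^Kf(r^2q)$ is nondecreasing in $r$. So the integral is nonnegative.

(c) We first show that
$$E[\kappa_l\xi_lQ^{-2}]\ge0\quad\text{for each }l. \tag{15}$$
In the coordinates of (b), put $m=\sqrt c\sinh u$, so that $r=\sqrt c\,e^u$. After pairing $\omega$ with $-\omega$, the expectation is a positive multiple of
$$\int\kappa_l\omega_l\,q^{-2}\,\frac{\sinh((K-4)u)}{\cosh u}\,d\omega .$$
The fraction increases with $m$ when $K\ge5$. Changing the sign of $\omega_l$ preserves $q$, and the choice with $\kappa_l\omega_l\ge0$ has the larger $m$. This proves (15).

Let $M=\operatorname{diag}(\min(\gamma_l,\gamma_5))$, and consider the vector field
$$Q^{-2}\big[(w^T\xi)M\xi-(w^TM\xi)\,\xi\big].$$
It is orthogonal to $w$, and it is smooth near our sphere because $c>0$. Its divergence therefore integrates to zero over every thin concentric shell, and hence over the sphere. Computing the divergence gives
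$$E\Big[\frac{w^T\xi}{Q^2}\Big(\operatorname{Tr}M-\frac{4\,\xi^T\Gamma M\xi}{Q}\Big)\Big]=(K-4)\,E\Big[\frac{w^TM\xi}{Q^2}\Big].$$

On the left, $w^T\xi=c+s$ is positive because $\|w\|>\|\kappa\|$. The parenthesis is at least $\operatorname{Tr}M-4\gamma_5=G$. By (15), the left side is at least $cG\,EQ^{-2}$.

On the right, $w^TM\xi\le Q-\kappa^TM\xi$. By (15) again, the right side is at most $(K-4)EQ^{-1}$. ∎

In the rest of the proof, expectations are conditional on $\|w\|$.

*The case $K\ge5$.* We have $\|\xi\|^2=c+2s$, and $\phi=1$ wherever $J=0$. The integrand of (12) therefore equals
$$(n-2+4J)\,c\,\phi^2-2(K-2J)(1+\|\kappa\|^2)\phi+(K-1)s\phi^2-2(n+1)s\phi(1-\phi). \tag{16}$$

The last term has nonpositive expectation by Lemma 11(b), since $Q\phi(1-\phi)=a(1-a/Q)_+$. The third has expectation at most $(K-1)\|\kappa\|^2E\phi$ by Lemma 11(a). The first is nonpositive if $c\le0$.

If $c>0$, put $\psi=a/Q$. The variables $\phi/\psi$ and $\psi$ are oppositely ordered. Chebyshev's association inequality, under the measure weighted by $\psi$, gives
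$$E\phi^2\le E[\phi\psi]\le E\phi\cdot\frac{E\psi^2}{E\psi}.$$
Lemma 11(c) and (7) then yield
$$(n+2)\,c\,E\phi^2\le(K-4)\frac DG\,E\phi\le(K-4)(1+\|\kappa\|^2)E\phi .$$
The expectation of (16) is thus at most
$$\big[\{K-4-2(K-2)\}(1+\|\kappa\|^2)+(K-1)\|\kappa\|^2\big]E\phi\le-K\,E\phi .$$

*The case $K=3,4$.* Now $G=\gamma_K$, so (7) gives $(n+2)\phi\|\xi\|^2\le1+\|\kappa\|^2$. With $J=1-\phi$, the coefficient of $s$ in (12) is
$$(K-1)\phi^2-2\phi\,(n+1-\phi-2\phi^2).$$
Both $Q\phi$ and $n+1-\phi-2\phi^2$ are nonnegative and increasing in $Q$. By Lemma 11(a) and (b), the terms in $s$ contribute at most $(K-1)\|\kappa\|^2E\phi^2$. The total is at most
$$E\Big\{\phi\Big[\big(1-2(K-2+2\phi)\big)(1+\|\kappa\|^2)+(K-1)\phi\|\kappa\|^2\Big]\Big\}\le-(2K-5)E\phi .$$

Averaging over $\|w\|$ and restoring the factor $v$ proves (9). Since $\phi>0$ whenever $D>0$, the remaining assertions follow. ∎

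### C. Proof for Theorem 9

Since $E\tau^{-1}<\infty$, almost surely $\max_ip_i\to0$. Moreover, for a small fixed $\eta>0$, any $\lceil\eta N\rceil$ of the $p_i$ eventually sum to at most $1/2$. Condition on such a texture sequence. Below, $o(1)$ means convergence in probability, uniformly over the indices.

Use $H$ and $\pi$ from the proof of Lemma 1. The matrix $P_0=HH^T$ projects onto a uniformly random $K$-dimensional subspace of $\pi^\perp$. Concentration on the sphere and a net argument [23] give the following standard bound. For a fixed subspace $F\subset\pi^\perp$, a fixed $\delta>0$ and large $N$,
$$P\Big(\sup_{x\in F,\,\|x\|=1}\big|\|H^Tx\|^2-\lambda\big|>\delta\Big)\le C^{\dim F}e^{-c_0N}, \tag{17}$$
where $C$ and $c_0>0$ depend only on $\delta$ and $\lambda$. A union bound gives
$$(P_0)_{il}=\lambda1_{\{i=l\}}+o(1). \tag{18}$$

*Step 1: $\kappa=o(1)$ and $\|\Gamma-I\|=o(1)$.* Near-uniformity of the weights is known for Tyler's estimator with known mean [24]. We adapt the scaling flow of [25], [26] to the present case.

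For $u\in\mathbb R^N$, let $P(u)$ project onto the column space of $\operatorname{diag}(e^{u_i/2})[H,\pi]$. Define
$$r_i(u)=P(u)_{ii}-\frac{K+1}N,\qquad\omega(u)=\min_{i\ne i'}\sum_l\min\{P(u)_{il}^2,P(u)_{i'l}^2\}.$$
If $r(u)=0$, then (2), for the sample $h_1,\dots,h_N$, is solved by the weighted moments with weights proportional to $p_ie^{u_i}$. By (18), $\|r(0)\|_\infty=o(1)$.

We claim that $\omega(0)$ is bounded below. Fix $i\ne i'$ and let $F=\operatorname{span}\{\pi,e_i,e_{i'}\}$. The components of $P_0e_i$ and $P_0e_{i'}$ orthogonal to $F$ have a joint law invariant under rotations of $F^\perp$. By (18), their squared norms tend to $\lambda(1-\lambda)$ and their inner product tends to zero. They can therefore be coupled, within $o(1)$ in norm, with two independent standard Gaussian vectors multiplied by $\sqrt{\lambda(1-\lambda)/N}$.

The term $\pi\pi^T$ in $P(0)$ changes each column by $o(1)$ in norm. Fixed deviations in these approximations have exponentially small probability, so a union bound over pairs applies. For independent standard normals $g,g'$, we obtain
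$$\omega(0)\ge\lambda(1-\lambda)E\min(g^2,g'^2)-o(1).$$
Also $\|P(u)-P(0)\|=O(\|u\|_\infty)$ near zero, which implies $|\omega(u)-\omega(0)|=O(\|u\|_\infty)$. Hence, with probability tending to one, $\omega(u)\ge\omega_0>0$ on a ball $\|u\|_\infty\le u_0$ of fixed radius.

Run the flow $\dot u=-r(u)$ from $u=0$. Differentiation gives
$$\dot r_i=-\sum_lP(u)_{il}^2(r_i-r_l).$$
Inside the ball, $\max_ir_i-\min_ir_i$ therefore decays exponentially at rate at least $\omega_0$. Since $\sum_ir_i=0$, the flow travels at most $2\|r(0)\|_\infty/\omega_0=o(1)$ in the maximum norm. It stays in the ball and converges to a zero of $r$.

By uniqueness, the normalized Cauchy weights are $p_i(1+o(1))$. The claim now follows from (3). Together with (5), it proves the first half of (11).

*Step 2: the size of $D$.* Take $y_i=\Gamma^{1/2}(h_i-\kappa)$. The vectors $\pi_iy_i$ are the columns of $\Gamma^{1/2}(H^T-\kappa\pi^T)$. By Step 1 and (18),
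$$p_i\|y_i\|^2=\lambda+o(1),\qquad\|U\|^2\le1/\lambda+o(1),$$
and distinct columns of $U$ have inner products $o(1)$. Taking the inner product of $Ub=0$ with each column shows that $\varepsilon=o(1)$. Substituting $q_i=\pi_ib_i$ in the definition of $\Lambda$ gives
$$D\ge(\lambda-o(1))\min\{\|b\|_1^2:\ \pi^Tb=1,\ H^Tb=\kappa\}. \tag{19}$$

We bound this minimum in two ways. First, $\pi^Tb=1$ implies
$$\|b\|_1^2\ge1/\max_ip_i\ge N\big(\tau_{\min}E\tau^{-1}-o(1)\big).$$

Second, decrease $\eta$ if necessary and apply (17) to all supports of size $\lceil\eta N\rceil$. A vector $x$ with such a support satisfies $(\pi^Tx)^2\le\|x\|^2/2$. Hence, with probability tending to one, all such vectors satisfy $\|H^Tx\|\ge c_1\|x\|$, where $c_1=\sqrt{\lambda/8}$.

Split $b=b'+b''$, where $b'$ keeps the $\lceil\eta N\rceil$ entries of largest modulus. Then $\|b''\|\le\|b\|_1/\sqrt{\eta N}$, and
$$1\le\|b\|\le\frac{\|\kappa\|+\|b''\|}{c_1}+\|b''\| .$$
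Since $\kappa=o(1)$, this gives $\|b\|_1^2\ge c_2N$ for a constant $c_2\in(0,1]$.

Set $\beta=\max(c_2,\tau_{\min}E\tau^{-1})\le1$. Then (19) gives $D\ge K(\beta-o(1))$.

*Step 3: the gain.* In the notation of Appendix B, $\|w\|^2$ is the ratio of a noncentral $\chi^2_K$ variable, with noncentrality $\Delta^2/v$, to an independent $\chi^2_n$ variable [19]. It is independent of $\mathcal V$. Thus
$$\frac{n\|w\|^2}{K+\Delta^2/v}\to1$$
in probability, uniformly in $\Delta$. Since $Q\le\|\Gamma\|(\|w\|+\|\kappa\|)^2$, Steps 1 and 2 give
$$E_{\mathcal V}\phi\ge\beta\,\frac{Kv}{Kv+\Delta^2}-o(1).$$
Inserting this in (9) proves the second half of (11). ∎
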